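# Generalized Bayes for Causal Inference without Nuisance Rates, at Almost Every Translation of the Outcome Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for generalized posteriors of causal effects require nuisance estimators that converge quickly, and minimax theory shows that some such requirement is unavoidable in the worst case. We show that the worst case depends on an exceptional alignment between the treatment and outcome mechanisms. We consider bounded outcomes, covariates with an arbitrary law on the $d$-dimensional torus, and an arbitrary measurable propensity score with a known overlap bound. We construct a single generalized posterior for the average treatment effect. For every outcome mechanism whose regressions have Fourier coefficients satisfying $\sum_j|m_j|^2\log(2+|j|)<\infty$, it obeys the efficient Bernstein–von Mises theorem at almost every translation of that mechanism. This covers Hölder regressions of any positive order in any fixed dimension. For Hölder order $s<d/2$, the exceptional translations have Hausdorff dimension at most $d-2s$. Both statements are sharp: no estimator can work with an $o(\log)$ weight in place of the logarithm, or guarantee a smaller dimension. The procedure uses neither a prior on the nuisances nor knowledge of their smoothness.

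## 1 Introduction

Decisions based on observational data need reliable uncertainty statements about treatment effects. Javurek, Frauen, Wang and Feuerriegel [1] obtain such statements by updating a prior on the effect with a Neyman-orthogonal loss. If the nuisance error is $r_n$, their posterior is within total variation $O_{\mathbb P}(\sqrt n\,r_n^2)+o_{\mathbb P}(1)$ of an oracle posterior that knows the nuisances. This gives validity when $r_n=o(n^{-1/4})$.

That condition is demanding. With $d$ continuous covariates, an outcome regression of Hölder order $s$ and a propensity score of order $\beta$, no estimator of the average treatment effect (ATE) is uniformly root-$n$ consistent when $s+\beta<d/2$ [4]. With twenty covariates and an unrestricted propensity score, the outcome regression would need ten derivatives.

The bias behind this barrier is an inner product of two nuisance errors, and it reaches the product of their norms only when they are aligned. We ask how much of the barrier is due to alignment. We fix the law of the covariates and treatment, fix an outcome mechanism, and translate the latter by a vector $t$. Translation changes neither the shape nor the smoothness of either nuisance. The analyst knows neither mechanism and does not know $t$.

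Our **contributions** concern bounded outcomes and covariates on a torus of fixed dimension, under a known overlap bound.

- **Efficient inference without rates.** One generalized posterior merges with the oracle posterior at almost every $t$, provided the outcome regressions have logarithmic Fourier smoothness. The covariate law is arbitrary and the propensity score need only be measurable (Theorem 1a).

- **The size of the obstruction.** For Hölder regressions of order $s\le d/2$, the exceptional translations have Hausdorff dimension at most $d-2s$. For $s>d/2$ there are none (Theorem 1b). The classical threshold is the point where this dimension reaches zero.

- **Matching impossibility results.** Over all estimators, neither the logarithmic weight nor the dimension $d-2s$ can be improved (Theorem 2).

The same construction handles almost every draw of a stationary outcome surface whose unknown spectrum has a logarithmic moment (Corollary 1). For a Hölder conditional average treatment effect (CATE) and a covariate density bounded above and below, it attains the oracle pointwise rate on average over $t$ (Corollary 2).

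## 2 Related Work

**Bayesian and generalized Bayesian causal inference:** Loss-based updating [2] was combined with double machine learning [3] in [1]. Other Bernstein–von Mises (BvM) theorems adjust the prior or correct the posterior [7, 8, 9], most recently for prior-data fitted networks [10]. *These results assume rate or smoothness conditions on the nuisances.*

**Weakening the rate condition:** Higher-order influence functions [11] and refinements of doubly robust estimation [12, 13] improve on the product of rates in various models. Without any restriction on the nuisances, uniformly consistent estimation is impossible [5]. Lower bounds over Hölder classes are given in [4] for mean responses and in [6] for the CATE. *These bounds limit every uniform guarantee, but do not measure how exceptional the difficult configurations are.*

**Balancing weights:** Our estimator belongs to the family of weights that trade variance against covariate imbalance [14, 15, 16, 17]; see [18] for a recent connection with imputation. We borrow the device of comparing optimized weights with the true inverse propensities from [15, 16]. Balancing a Donsker class can give efficiency without smoothness of the propensity score [16]. Kernel weights minimize average risk under a specified outcome covariance [17]. *The function classes considered here are far from Donsker, and no covariance is specified.*

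**Generic mechanisms:** Linero [19] observes that independently drawn high-dimensional nuisances are nearly orthogonal. Besserve et al. [20] formalize independence of causal mechanisms by inserting a random group element between them, and we adopt that viewpoint. Our statements resemble the Kolmogorov–Seliverstov–Plessner and Beurling theorems on convergence of Fourier series [21, 22]. The exponential potential in our algorithm comes from online vector balancing [23]. The lower bounds use random perturbations at many scales, as in [24].

**Research gap:** We know of no earlier procedure that is efficient at almost every translation of every outcome mechanism of arbitrarily low Hölder order, and of no earlier determination of the size of the exceptional set.

## 3 Problem Setup

**Notation:** Let $\mathbb T=(\mathbb R/\mathbb Z)^d$. A bounded covariate domain can be rescaled to fit inside $\mathbb T$. For $j\in\mathbb Z^d$, write $\chi_j(x)=e^{2\pi i j\cdot x}$, $|j|=\max_l|j_l|$ and $\langle j\rangle=2+|j|$. The Fourier coefficients of $g$ are $g_j$. The Sobolev space $H^s$ is defined by $\sum_j\langle j\rangle^{2s}|g_j|^2<\infty$. The Hölder space is $C^s$, with $C^0$ the continuous functions. Recall that $C^s\subset H^{s'}$ for $s'<s$. Constants $C,c>0$ may change from line to line.

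**Setting:** Fix a known $\varepsilon\in(0,1/3]$. A *design* $G$ is a law of $(X,A)$ on $\mathbb T\times\{0,1\}$ with
$$e_a(x):=G(A=a\mid X=x)\ge\varepsilon,\qquad a=0,1.$$
An *outcome mechanism* is a Markov kernel $Q(dy\mid a,x)$ on $[0,1]$, with regressions $m_a(x)=\int y\,Q(dy\mid a,x)$. For $t\in\mathbb T$, let $\mathbb P_t$ be the law under which
$$(X,A)\sim G,\qquad Y\mid X,A\sim Q(\cdot\mid A,X+t).$$
Its regressions are $m_a^t=m_a(\cdot+t)$. We observe $n$ independent draws from $\mathbb P_t$, with $G$, $Q$ and $t$ unknown. As usual, consistency and unconfoundedness give the following estimands their causal meaning.

■ **Example 1 (ATE).** The target is $\theta_t=\mathbb E[m_1^t(X)-m_0^t(X)]$. The oracle augmented inverse propensity weighted (AIPW) pseudo-outcome is
$$Y_i^{\rm or}=m_1^t(X_i)-m_0^t(X_i)+\frac{2A_i-1}{e_{A_i}(X_i)}\big(Y_i-m^t_{A_i}(X_i)\big).$$
It has mean $\theta_t$, and its variance $V_t$ is the semiparametric efficiency bound [27]. Its sample mean is denoted $\hat\theta_n^{\rm or}$.

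■ **Example 2 (CATE).** With $\tau=m_1-m_0$, the target at a point $x_0$ is $\tau(x_0+t)$.

**Regularity:** We measure the outcome mechanism by
$$\|m\|_{\log}^2=\sum_{a=0,1}\sum_j|(m_a)_j|^2\log\langle j\rangle .$$
This is finite whenever $m_0,m_1\in H^s$ for some $s>0$. In particular, jumps such as those of a regression tree are allowed.

## 4 Why removing the rate condition is difficult

Translation does not remove confounding. For example, let $X$ be uniform, $e_1(x)=m_1(x)=\frac12+\frac14\cos 2\pi x_1$ and $m_0=0$. The difference in means then has asymptotic bias $\frac1{16}\cos2\pi t_1$.

Translation does provide Parseval's identity. If weights leave an imbalance $B_j$ at frequency $j$, their bias for $m(\cdot+t)$ has Fourier coefficients $m_jB_j$ as a function of $t$. Its mean square is $\sum_j|m_j|^2|B_j|^2$, so errors at different frequencies add in squares. Three difficulties remain.

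**(1) Unknown spectrum.** One set of $n$ weights must control every frequency, although the number of relevant frequencies far exceeds $n$.

**(2) Efficiency.** The weights must also converge to the inverse propensities, for which no rate of estimation is available.

**(3) All sample sizes.** A statement at almost every fixed $t$ needs control over all $n$ at once. Treating each dyadic sample size separately costs a factor $\log\langle j\rangle$ at each of about $\log\langle j\rangle$ sizes. The sharp condition allows this factor to be paid only once.

## 5 Method

We define the posteriors in §5.1, construct the weights in §5.2 and state the results in §5.3.

### 5.1 Oracle and feasible posteriors

Let $\pi$ be a bounded, continuous, positive prior density on $\mathbb R$. Following [1], pseudo-outcomes $\hat Y_i$ define the generalized posterior
$$q_n(\theta)\propto\pi(\theta)\exp\Big\{-\frac{\hat\omega}2\sum_{i=1}^n(\hat Y_i-\theta)^2\Big\}.$$
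The oracle posterior $q_{n,\rm or}$ uses $Y_i^{\rm or}$. Our feasible posterior $q_{n,\rm fe}$ uses
$$\hat Y_i=(2A_i-1)\hat\gamma_iY_i,\qquad\hat\theta_n=\frac1n\sum_i\hat Y_i,$$
where the weights $\hat\gamma_i$ depend only on covariates and treatments.

For calibration, fit histogram regressions of $A$, $AY$ and $(1-A)Y$ on $X$, with cubes of side about $n^{-1/(2d)}$. Derive estimates of $e_a$ and $m_a$ from them and clip these to $[\varepsilon,1-\varepsilon]$ and $[0,1]$. Let $1/\hat\omega$ be the sample variance of the resulting two-fold cross-fitted AIPW pseudo-outcomes, with $\hat\omega=1$ if that variance is zero. Histograms are universally $L^2$-consistent [25, Theorem 4.2], so these bounded pseudo-outcomes converge in $L^2$ to the oracle ones. Hence
$$\hat\omega\to1/V_t\quad\text{in }\mathbb P_t\text{-probability whenever }V_t>0.\tag{1}$$

### 5.2 Algorithm

Fix an arm $a$ and write $I_i=\mathbf 1\{A_i=a\}$. For a block of $N$ units with weights $\gamma$, define the normalized imbalance of a function $g$ by
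$$b(\gamma;g)=N^{-1/2}\sum_{i=1}^N(I_i\gamma_i-1)g(X_i),\qquad b_j(\gamma)=b(\gamma;\chi_j).$$
Set $w_j=\langle j\rangle^{-d-3}$, $\kappa=1/(32d)$ and $c_0=\varepsilon^2/1000$.

> **Algorithm 1 (balancing with memory, arm $a$).**
> **Input:** disjoint blocks of sizes $1,2,4,\dots$. Set $T_{-1,j}=0$ for all $j$.
>
> At level $k=0,1,\dots$, use the block of size $N=2^k$:
>
> 1. Let $\hat\gamma^{(k)}$ minimize, over $\gamma\in[0,2/\varepsilon]^N$,
> $$F_k(\gamma)=\frac1N\sum_iI_i\gamma_i^2+N^{\kappa}\sum_jw_j|b_j(\gamma)|^2+4^{-k}\sum_jw_j\,e^{c_0(T_{k-1,j}+|b_j(\gamma)|^2)}.$$
> 2. Set $T_{k,j}=T_{k-1,j}+|b_j(\hat\gamma^{(k)})|^2$.

Both series converge uniformly in $\gamma$. The objective depends only on the coordinates with $I_i=1$ and is strictly convex in them, so these weights are unique and measurable. The first term controls variance and the second balances low frequencies. The third gives priority to frequencies that were poorly balanced at earlier levels.

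**Weights for a sample of size $n$:** Split the sample into halves of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Cut each half into blocks whose sizes are distinct powers of two. For a block of size $2^k$, run Algorithm 1 with the first $2^k-1$ units of the *other* half as levels $0,\dots,k-1$, and with the block itself as level $k$. Do this for both arms, and give each unit of the block the level-$k$ weight $\hat\gamma_i$ of its own arm.

### 5.3 Theoretical results

Call $t$ **good** if
$$n\,\mathbb E_t(\hat\theta_n-\hat\theta_n^{\rm or})^2\to0.$$
At a good $t$, the estimator $\hat\theta_n$ is asymptotically linear with the efficient influence function.

**Theorem 1 (Efficiency at almost every translation).** *Let $G$ be any design and let $Q$ satisfy $\|m\|_{\log}<\infty$.*

*(a) Lebesgue-almost every $t$ is good, and*
$$\int_{\mathbb T}\sup_{n\ge2}\,n\,\mathbb E_t(\hat\theta_n-\theta_t)^2\,dt\le C_{d,\varepsilon}\big(1+\|m\|_{\log}^2\big).$$

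*(b) Suppose that $m_0,m_1\in H^s$ with $s>0$, and that either both are continuous or $X$ has a Lebesgue density. The set of $t$ that are not good has Hausdorff dimension at most $d-2s$ if $s\le d/2$, and is empty if $s>d/2$. The same conclusion holds if $m_0,m_1\in C^s$.*

*(c) At every good $t$ with $V_t>0$,*
$$\mathrm{TV}(q_{n,\rm fe},q_{n,\rm or})\to0,\qquad \mathrm{TV}\big(q_{n,\rm fe},\mathcal N(\hat\theta_n^{\rm or},V_t/n)\big)\to0$$
*in $\mathbb P_t$-probability, and equal-tailed credible intervals have asymptotically exact coverage under $\mathbb P_t$.*

For the converse, say that an estimator sequence $\tilde\theta_n$ **fails at $t$** if $\sqrt n\,|\tilde\theta_n-\theta_t|\to\infty$ in $\mathbb P_t$-probability along some subsequence.

**Theorem 2 (Sharpness).** *Let $\tilde\theta_n$ be any sequence of estimators.*

*(a) Let $v\ge0$ satisfy $v(r)=o(\log r)$. There are a design with continuous propensity score and an outcome mechanism with continuous regressions such that $\sum_{a,j}v(|j|)|(m_a)_j|^2<\infty$ and $\tilde\theta_n$ fails at almost every $t$.*

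*(b) Let $s>0$ and $\beta\ge0$ satisfy $s+\beta<d/2$. There are a design with propensity score and covariate density in $C^\beta$, and an outcome mechanism with $m_0,m_1\in C^s$, such that the set of $t$ at which $\tilde\theta_n$ fails has Hausdorff dimension at least $d-2(s+\beta)$.*

*In both parts, $Y$ is binary, $e_1\in[1/2,2/3]$, and the covariate density lies in $[3/4,4/3]$.*

Taking $\beta=0$ shows that $d-2s$ is the best dimension that any estimator can guarantee. The theorem also applies to the midpoint of an interval, so it rules out valid intervals of length $O_{\mathbb P}(n^{-1/2})$ at the failing translations.

**Corollary 1 (Stationary outcome surfaces with unknown spectrum).** *Fix a design with $X\in[1/4,3/4]^d$. Let $Q$ be drawn at random, independently of the covariates and treatments. Suppose that on this cube each $m_a$ agrees with a jointly measurable random field on $\mathbb R^d$ satisfying*
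$$\mathbb E[m_a(x)m_a(x')]=\int e^{2\pi i\xi\cdot(x-x')}\nu_a(d\xi),\qquad\int\log(2+|\xi|)\,\nu_a(d\xi)<\infty .$$
*Then $t=0$ is good for almost every $Q$.*

■ **Example 2 (CATE, continued).** Let $\tau\in C^r$ with $r>0$, and put $h=n^{-1/(2r+d)}$. Keep the units in the cube of side $h$ centred at $x_0$, map this cube affinely onto $[1/4,3/4]^d$, and compute the weights on that subsample. Regress the $\hat Y_i$ on polynomials of degree less than $r$. This fit is the generalized posterior mean under a flat prior on the coefficients. Let $\hat\tau$ be its value at the centre, clipped to $[-1,1]$, with $\hat\tau=0$ if the fit is not unique.

**Corollary 2 (Oracle CATE rate on average).** *Suppose that $X$ has a density bounded above and away from zero, $\|m\|_{\log}<\infty$ and $\tau\in C^r$. Then*
$$\int_{\mathbb T}\mathbb E_t\big(\hat\tau-\tau(x_0+t)\big)^2dt=O\big(n^{-2r/(2r+d)}\big).$$

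This is the rate of an oracle that observes individual treatment effects. The minimax rate is slower when the nuisances are rough [6].

*Proofs.* See Appendix A.

**Conclusion:** For logarithmically smooth outcome regressions, efficient posterior inference on the ATE needs no nuisance rate outside a null set of relative positions of the two mechanisms. Additional smoothness reduces the dimension of that set, which disappears beyond order $d/2$. Appendix B discusses computation and limitations.

## Appendix A. Proofs

### A.1 The balancing inequality

Fix an arm $a$. Write $\alpha=1/e_a$ and $\alpha_i=\alpha(X_i)$. Constants in this subsection depend only on $d$ and $\varepsilon$. We first construct comparison weights, which are allowed to use $G$.

**Lemma 1.** *For a block of $N$ independent draws from $G$, there are weights $\gamma^\circ\in[0,2/\varepsilon]^N$, depending only on the block and on $G$, such that for all $j$,*
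$$\frac1N\sum_i(\gamma_i^\circ-\alpha_i)^2\le CN^{-3/4},\qquad\mathbb E|b_j(\gamma^\circ)|^2\le C\langle j\rangle^2N^{-2\kappa},\qquad\mathbb Ee^{c_0|b_j(\gamma^\circ)|^2}\le2 .$$

*Proof.* Let $\ell=\lfloor N^{1/(8d)}\rfloor$ and partition $\mathbb T$ into $M=\ell^d\le N^{1/8}$ equal cubes. Put $\xi_i=I_i\alpha_i-1$. Then $|\xi_i|\le1/\varepsilon$, $\mathbb E[\xi_i\mid X_i]=0$ and $\mathbb E[\xi_i^2\mid X_i]\le1/\varepsilon$.

For a cube $U$ containing $n_U$ units, let $r_U$ be the average of $\xi_i$ over those units. All quantities attached to an empty cube are zero. Set
$$R=\sum_Un_Ur_U^2,\qquad\Omega=\{R\le N^{1/4}\}.$$
Since $\mathbb ER\le M/\varepsilon$, we have $\mathbb P(\Omega^c)\le N^{-1/8}/\varepsilon$.

Call $U$ *adjusted* if $\Omega$ holds and $|r_U|\le1/2$. Let $\gamma_i^\circ=\alpha_i/(1+r_U)$ in adjusted cubes and $\gamma_i^\circ=\alpha_i$ elsewhere. In an adjusted cube $|\gamma_i^\circ-\alpha_i|\le2|r_U|/\varepsilon$, which gives the first bound.

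Fix $j$. On each cube $U$ of positive probability, let $\tilde\chi=\chi_j-\mathbb E[\chi_j(X)\mid X\in U]$. Then $|\tilde\chi|\le\min(2,2\pi d|j|/\ell)$. Define
$$Z_0=\frac1{\sqrt N}\sum_i\xi_i\chi_j(X_i),\quad Z_1=\frac1{\sqrt N}\sum_i\xi_i\tilde\chi(X_i),\quad Z_U=\frac1{\sqrt{n_U}}\sum_{X_i\in U}I_i\alpha_i\tilde\chi(X_i).$$

In an adjusted cube, the numbers $I_i\gamma_i^\circ-1$ sum to zero. Its contribution to $\sqrt N\,b_j(\gamma^\circ)$ is therefore
$$\sum_{X_i\in U}\xi_i\tilde\chi(X_i)-\frac{r_U}{1+r_U}\sqrt{n_U}\,Z_U .$$
On $\Omega$, any other cube contributes $\sum_{X_i\in U}\xi_i\tilde\chi(X_i)$ plus a term of modulus at most $n_U|r_U|\le2n_Ur_U^2$. By Cauchy–Schwarz, on $\Omega$,
$$|b_j(\gamma^\circ)|\le|Z_1|+\frac{2R}{\sqrt N}+2\Big(\frac RN\sum_U|Z_U|^2\Big)^{1/2}.$$
On $\Omega^c$ we have $b_j(\gamma^\circ)=Z_0$. Hence
$$|b_j(\gamma^\circ)|^2\le\mathbf 1_{\Omega^c}|Z_0|^2+3|Z_1|^2+12N^{-1/2}+12N^{-5/8}\frac1M\sum_U|Z_U|^2.\tag{2}$$

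Given the cube memberships, each $Z$ is a normalized sum of independent centred complex variables of modulus at most $2/\varepsilon$. Hoeffding's lemma for the real and imaginary parts, followed by Cauchy–Schwarz, gives $\mathbb Ee^{\varepsilon^2|Z|^2/32}\le\sqrt2$. The right side of (2) is at most $28$ times a convex combination of $1$ and the variables $|Z|^2$. Since $28c_0\le\varepsilon^2/32$, convexity gives the third bound.

Finally, take expectations in (2), using Cauchy–Schwarz for the first term. This gives
$$\mathbb E|b_j(\gamma^\circ)|^2\le C\big(N^{-1/16}+|j|^2N^{-1/(4d)}\big),$$
which implies the second bound. ∎

Run Algorithm 1 on an infinite sequence of independent blocks from $G$. For bounded Borel $g$, define
$$S_a(g)=\sum_{k\ge0}\mathbb E\,|b(\hat\gamma^{(k)};g)|^2\in[0,\infty].$$

**Proposition 1.** *For every design and every $j$,*
$$S_a(\chi_j)\le C\log\langle j\rangle.\tag{3}$$
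*Moreover, $d_k:=\mathbb E\,2^{-k}\sum_iI_i(\hat\gamma_i^{(k)}-\alpha_i)^2\to0$.*

*Proof.* Let $f_k,\lambda_k,\psi_k$ be the expectations of the three terms of $F_k(\hat\gamma^{(k)})$. Thus
$$\psi_k=4^{-k}\sum_jw_j\mathbb Ee^{c_0T_{k,j}},$$
and we use this formula also for $k=-1$. Put $f_*=\mathbb E\alpha(X)=\mathbb E[I\alpha(X)^2]\le1/\varepsilon$.

The comparison weights of block $k$ are independent of $T_{k-1,j}$. Take expectations in $F_k(\hat\gamma^{(k)})\le F_k(\gamma^\circ)$. Lemma 1 and $\sum_jw_j\langle j\rangle^2<\infty$ give
$$f_k+\lambda_k+\psi_k\le f_*+C2^{-\kappa k}+\tfrac12\psi_{k-1}.\tag{4}$$
All three terms are nonnegative, so $\psi_k\le C$ by induction, and then $\lambda_k\le C$. By Jensen's inequality and the definition of $\lambda_k$,
$$\mathbb ET_{k,j}\le c_0^{-1}\log(C4^k/w_j),\qquad\mathbb E|b_j(\hat\gamma^{(k)})|^2\le C2^{-\kappa k}/w_j .$$
Apply the first bound at $k_0=\lceil\kappa^{-1}\log_2(1/w_j)\rceil$, and sum the second over $k>k_0$. This proves (3).

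For the second claim, expand the square:
$$d_k=f_k-f_*-2\cdot2^{-k/2}\,\mathbb E\,b(\hat\gamma^{(k)};\alpha).$$
For any trigonometric polynomial $p$,
$$2^{-k/2}\mathbb E|b(\hat\gamma^{(k)};\alpha)|\le\frac2\varepsilon\,\mathbb E|\alpha(X)-p(X)|+2^{-k/2}S_a(p)^{1/2}.$$
Here $S_a(p)<\infty$ by (3), and trigonometric polynomials are dense in $L^1$ of any Borel probability measure on $\mathbb T$. So the left side tends to zero. Now (4) yields
$$d_k+\psi_k\le\tfrac12\psi_{k-1}+o(1).$$
Since $\psi_k$ is bounded and $d_k\ge0$, first $\psi_k\to0$ and then $d_k\to0$. ∎

### A.2 Proof of Theorem 1

**Step 1 (From blocks to the sample).** Let
$$B_{n,a}(g)=\frac1n\sum_{i=1}^n\big(\mathbf 1\{A_i=a\}\hat\gamma_i-1\big)g(X_i).$$
There are at most two blocks of each size $2^k\le n$. Each block, together with its weights, has the law of level $k$ in the infinite run. Write $s_k^2=\mathbb E|b(\hat\gamma^{(k)};g)|^2$. The Minkowski and Cauchy–Schwarz inequalities, which need no independence between blocks, give
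$$n\,\mathbb E|B_{n,a}(g)|^2\le\frac4n\Big(\sum_{2^k\le n}2^{k/2}s_k\Big)^2\le14\sum_{2^k\le n}\Big(\frac{2^k}n\Big)^{1/2}s_k^2\le14\,S_a(g).\tag{5}$$
If $S_a(g)<\infty$, dominated convergence also gives $n\,\mathbb E|B_{n,a}(g)|^2\to0$.

**Step 2 (A criterion for good translations).** By direct algebra,
$$\hat\theta_n-\hat\theta_n^{\rm or}=B_{n,1}(m_1^t)-B_{n,0}(m_0^t)+\frac1n\sum_i(2A_i-1)\Big(\hat\gamma_i-\frac1{e_{A_i}(X_i)}\Big)\big(Y_i-m^t_{A_i}(X_i)\big).$$
Given all covariates and treatments, the weights are fixed and the residuals are independent and centred. So $n$ times the second moment of the last term is at most
$$\mathbb E\,\frac1n\sum_i\Big(\hat\gamma_i-\frac1{e_{A_i}(X_i)}\Big)^2 .$$
This is bounded by $4/\varepsilon^2$. It tends to zero because each arm contributes at most $2\sum_{2^k\le n}(2^k/n)d_k$.

Define the Borel function $S(t)=S_0(m_0^t)+S_1(m_1^t)$. Since $V_t\le C$, we have shown that
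$$S(t)<\infty\ \Longrightarrow\ t\text{ is good},\qquad\sup_nn\,\mathbb E_t(\hat\theta_n-\theta_t)^2\le C(1+S(t)).\tag{6}$$

**Step 3 (Part a).** The weights do not depend on $t$. For a fixed realization of the blocks, the function $t\mapsto b(\hat\gamma^{(k)};m_a^t)$ has Fourier coefficients $(m_a)_j\,b_j(\hat\gamma^{(k)})$. By Parseval, Tonelli and (3),
$$\int S(t)\,dt=\sum_{a,j}|(m_a)_j|^2S_a(\chi_j)\le C\|m\|_{\log}^2 .$$
Together with (6), this proves (a).

**Step 4 (Part b).** Let $\mu$ be a probability measure that gives mass at most $Cr^D$ to every ball of radius $r$, where $0\le D\le d$ and $D>d-2s$. Choose $s'$ with $(d-D)/2<s'<s$. We use the standard trace inequality
$$\int|g|^2d\mu\le C\sum_j\langle j\rangle^{2s'}|g_j|^2\tag{7}$$
for trigonometric polynomials $g$.

To verify it, let $g$ have degree at most $L$. A smooth frequency cutoff gives $g=g*K_L$ with $|K_L(x)|\le CL^d(1+L|x|)^{-d-1}$. Then $|g|^2\le C|g|^2*|K_L|$, and summing over dyadic annuli gives $\sup_y\int|K_L(x-y)|\,\mu(dx)\le CL^{d-D}$. Hence $\int|g|^2d\mu\le CL^{d-D}\|g\|_2^2$. Decomposing a general $g$ into dyadic frequency shells and applying Cauchy–Schwarz gives (7).

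Take a sequence of Fejér means of $m_a$. It converges uniformly if $m_a$ is continuous, and in general a subsequence converges Lebesgue-almost everywhere. Under either hypothesis in (b), for every $t$ we therefore have almost sure convergence at the points $X_i+t$. Apply (7) to the imbalance of the translated Fejér means, viewed as a function of $t$. Fatou's lemma and (3) give
$$\int S\,d\mu\le C\sum_{a,j}\langle j\rangle^{2s'}|(m_a)_j|^2\log\langle j\rangle<\infty.$$
Thus no such $\mu$ gives positive mass to the Borel set $\{S=\infty\}$.

Frostman's lemma states that a Borel set of dimension greater than $D$ carries a probability measure with this ball bound [26, Theorem 8.8]. So $\{S=\infty\}$ has dimension at most $d-2s$ when $s\le d/2$. When $s>d/2$, take $D=0$ and let $\mu$ be any point mass. For $C^s$, apply the result with every smaller Sobolev index.

**Step 5 (Part c).** At a good $t$, both $\hat\theta_n$ and $\hat\theta_n^{\rm or}$ are consistent. In the variable $z=\sqrt n(\theta-\hat\theta_n)$, the feasible posterior is proportional to $\pi(\hat\theta_n+z/\sqrt n)e^{-\hat\omega z^2/2}$. By (1) and dominated convergence, this function converges in $L^1(dz)$, in probability, to $\pi(\theta_t)e^{-z^2/(2V_t)}$. Hence
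$$\mathrm{TV}\big(q_{n,\rm fe},\mathcal N(\hat\theta_n,V_t/n)\big)\to0,$$
and likewise for the oracle posterior with centre $\hat\theta_n^{\rm or}$. The centres differ by $o_{\mathbb P}(n^{-1/2})$, which proves both limits. Coverage follows from the central limit theorem for $\hat\theta_n^{\rm or}$. ∎

### A.3 Proofs of the corollaries

Suppose $X\in[1/4,3/4]^d$. Let $p$ be a polynomial and put $\chi_\xi(x)=e^{2\pi i\xi\cdot x}$ for $\xi\in\mathbb R^d$. Multiply $p\chi_\xi$ by a smooth cutoff that equals one on this cube and is supported in $(0,1)^d$. The Fourier coefficients of the product are at most $C_p(1+|j-\xi|)^{-d-2}$. Minkowski's inequality for $S_a^{1/2}$ and (3) give $S_a(p\chi_\xi)\le C_p\log(2+|\xi|)$.

Let $g$ be a random field, independent of the blocks, whose second moments have spectral measure $\nu$. Expanding the squares gives
$$\mathbb E_g\,S_a(pg)=\int S_a(p\chi_\xi)\,\nu(d\xi)\le C_p\int\log(2+|\xi|)\,\nu(d\xi).\tag{8}$$
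The constant does not depend on the design.

*Proof of Corollary 1.* With $p=1$, (8) shows that $S(0)<\infty$ almost surely. Apply (6). ∎

*Proof of Corollary 2.* Condition on which $n'$ units fall in the cube, and let $U_i$ be their rescaled covariates. The pairs $(U_i,A_i)$ are independent draws from a design. Draw $t$ uniformly. In the rescaled coordinates, $m_a^t$ is a field $g_a$ with spectral measure $\sum_j|(m_a)_j|^2\delta_{2hj}$. Its logarithmic moment is at most $C\|m\|_{\log}^2$.

For each monomial $p$, the average
$$\frac1{n'}\sum_ip(U_i)\big(\hat Y_i-\tau(X_i+t)\big)$$
equals $B_{n',1}(pg_1)-B_{n',0}(pg_0)$ plus an average of bounded, conditionally independent, centred terms. By (5) and (8), its mean square is $O(1/n')$.

The density bounds and Chebyshev's inequality show that, outside an event of probability $O(1/(nh^d))$, we have $n'\ge cnh^d$ and the empirical Gram matrix of the monomials has smallest eigenvalue at least $c$. On the cube, $\tau(\cdot+t)$ is within $O(h^r)$ of its Taylor polynomial at $x_0$, uniformly in $t$. Clipping bounds the error on the exceptional event. The integrated risk is therefore $O(h^{2r}+1/(nh^d))$. ∎

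### A.4 Proof of Theorem 2

Both parts use one family of laws. Take functions $\lambda:\mathbb T\to[1/2,1]$ and $m:\mathbb T\to[0,1]$, and put $Z=\int(1+\lambda)$. Let $(X,A)$ have density $1/Z$ on $\{A=1\}$ and $\lambda(x)/Z$ on $\{A=0\}$. Let $Y$ be binary, with $m_1=m$ and $m_0=0$. Then $e_1=1/(1+\lambda)$ and the covariate density is $(1+\lambda)/Z$, so both lie in the stated ranges. The ATE is
$$\theta_t=\frac1Z\int m(x+t)(1+\lambda(x))\,dx.\tag{9}$$
We draw $(\lambda,m)$ at random and use the following criterion.

**Lemma 2.** *Fix $t$ and sample sizes $n_l\to\infty$. Let $\Gamma_l$ and $\sigma_l$ be independent random elements that are part of the draw of $(\lambda,m)$. Suppose that:*

*(i) the joint law of $(\Gamma_l,\sigma_l,\text{data of size }n_l)$ is within total variation $o(1)$ of a law that has the same $(\Gamma_l,\sigma_l)$-marginal and makes $\sigma_l$ independent of $(\Gamma_l,\text{data})$;*

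*(ii) $\theta_t=\theta_l'+O_{\mathbb P}(n_l^{-1/2})$, where $\theta'_l$ is a function of $(\Gamma_l,\sigma_l)$ and, for every $M$,*
$$\sup_y\mathbb P\big(\sqrt{n_l}\,|\theta_l'-y|\le M\mid\Gamma_l\big)\to0\quad\text{in probability}.$$

*Then $\tilde\theta_n$ fails at $t$ for almost every $(\lambda,m)$.*

*Proof.* Under the second law in (i), condition on $\Gamma_l$ and the data. By (ii), $\sqrt{n_l}\,|\tilde\theta_{n_l}-\theta_l'|\to\infty$ in probability. By (i) this also holds under the actual law, where $\theta'_l$ may then be replaced by $\theta_t$.

Put $\varphi_n(t)=\mathbb E_t[(1+\sqrt n\,|\tilde\theta_n-\theta_t|)^{-1}]$. We have shown that the average of $\varphi_{n_l}(t)$ over $(\lambda,m)$ tends to zero. Fatou's lemma gives $\liminf_n\varphi_n(t)=0$ almost surely. This condition is equivalent to failure at $t$. ∎

The last condition is jointly measurable in $(t,\lambda,m)$, so Fubini's theorem applies to the failure event.

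**Part (a).** For $l\ge1$, let $\delta_l=2^{-l-2}$, $\rho_l=l/(\delta_l\sqrt{n_l})$ and $J_l=8^{n_l}$. Since $v(r)=o(\log r)$, we can choose increasing $n_l$ such that
$$\rho_l\le\delta_l,\qquad\rho_l^2\max_{J_l<r\le2J_l}v(r)\le2^{-l}.$$
Independently, draw $j_l$ uniformly from $\{J_l+1,\dots,2J_l\}$ and $\phi_l$ uniformly from $[0,1]$. Set
$$m(x)=\frac12+\sum_l\rho_l\cos(2\pi j_lx_1),\qquad\lambda(x)=\frac34+\sum_l\delta_l\cos\big(2\pi(j_lx_1+\phi_l)\big).$$
Both functions are continuous, $m\in[1/4,3/4]$, and the required Fourier sum is finite.

Fix $t$. The variable $\sigma_l=j_lt_1-\phi_l\bmod1$ is uniform and independent of $j_l$. The frequencies $j_l$ are distinct and $Z=7/4$, so (9) gives
$$\theta_t=\frac12+\frac27\sum_l\rho_l\delta_l\cos2\pi\sigma_l .$$
Let $\Gamma_l$ consist of all other levels. Since $\sqrt{n_l}\,\rho_l\delta_l=l$, condition (ii) holds with $\theta_l'=\theta_t$.

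For (i), condition on $(\Gamma_l,\sigma_l)$. Let $p_j$ be the density of one observation when $j_l=j$. Let $p_0$ be the density with both level-$l$ terms removed, which does not depend on $\sigma_l$. On the three possible values of $(A,Y)$, these densities have the form $\lambda/Z$, $m^t/Z$ and $(1-m^t)/Z$.

The functions $p_j-p_0$ are orthogonal for Lebesgue times counting measure and have norms at most one. Also $h_j=(p_j-p_0)/p_0$ satisfies $|h_j|\le1$. Put $c_{jj'}=\int h_j(p_{j'}-p_0)$. Then $|c_{jj'}|\le1$, and Bessel's inequality gives $\sum_{j'}c_{jj'}^2\le3$. Writing $n=n_l$ and $J=J_l$,
$$\chi^2\Big(\frac1J\sum_jp_j^{\otimes n}\,\Big\|\,p_0^{\otimes n}\Big)=\frac1{J^2}\sum_{j,j'}\big[(1+c_{jj'})^n-1\big]\le\frac{2^n}{J^2}\sum_{j,j'}|c_{jj'}|\le2^n\sqrt{3/J}\to0 .$$
This proves (i). By Lemma 2 and Fubini, for almost every $(\lambda,m)$ the estimator fails at almost every $t$. ∎

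**Part (b).** We correlate two Gaussian fields at many lags while keeping their marginal laws fixed. The correlation at any one lag will move the ATE but will be undetectable.

**Step 1 (Sets and scales).** Let $D=d-2(s+\beta)$ and choose $0<D_r<D$ with $D_r\uparrow D$. For each $r$, take a compact set $E_r\subset\mathbb T$ with two properties. It is covered by $O(k^{D_r})$ balls of radius $1/k$, and it carries a probability measure $\mu_r$ that gives mass $O(k^{-D_r})$ to every such ball. A product of self-similar Cantor sets has both. Every set of positive $\mu_r$-measure then has dimension at least $D_r$.

Assign an index $r(l)$ to each level $l\ge1$ so that every $r$ occurs infinitely often. At level $l$, write $r=r(l)$ and $\eta=(D-D_r)/8$, and choose a large integer $k=k_l$ with $k^\eta\ge2^{9l}$. Set
$$\rho=k^{-s-\eta},\qquad\rho'=k^{-\beta-\eta},\qquad\delta=k^{-D_r/2-\eta},\qquad n=\lfloor k^{d-3\eta/2}\rfloor,\qquad K=(2k+1)^d .$$
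Then $\rho\rho'\delta=k^{-d/2+\eta}$, and consequently
$$\sqrt n\,\rho\rho'\delta\ge\tfrac12k^{\eta/4},\qquad n^2(\rho\rho'\delta)^2/K\le k^{-\eta},\qquad n\le K.\tag{10}$$

**Step 2 (Random fields).** Let $\mathcal H\subset L^2(\mathbb T)$ be the $K$-dimensional space of real trigonometric polynomials with frequencies $|j|\le k$. Put
$$\Delta=K^{-1}\sum_{|j|\le k}\chi_j .$$
Then $\int\Delta^2=1/K$, and $\Delta(x)\ge(2/\pi)^d$ when $|x|\le1/(4k+2)$.

Let $H$ be the set of points of the grid $(2k+1)^{-1}\mathbb Z^d$ within distance $1/(4k+2)$ of $E_r$. Then $|H|=O(k^{D_r})$. Draw $(\varsigma_z)_{z\in H}$ independently and uniformly from $[-1,1]$, and define an operator on $\mathcal H$ by
$$(Rg)(x)=\delta\sum_{z\in H}\varsigma_z\,g(x-z).$$
Its norm is $\max_{|j|\le k}|\delta\sum_z\varsigma_z\chi_j(z)|$. If this exceeds one, reset $R$ to zero. With independent standard Gaussian vectors $\zeta,\zeta'$ in $\mathcal H$, let
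$$u=K^{-1/2}\big(R\zeta+(I-RR^*)^{1/2}\zeta'\big),\qquad u'=K^{-1/2}\zeta .$$
Given $\varsigma$, both fields have covariance function $\Delta$. Unless $R$ was reset, their cross-covariance is
$$\mathbb E[u(x+y)u'(x)\mid\varsigma]=\Psi(y):=\delta\sum_{z\in H}\varsigma_z\Delta(y-z).\tag{11}$$

Make the levels independent. With $\Phi$ the standard normal distribution function, set
$$m=\sum_l2^{-l}\Phi(\rho_lu_l),\qquad\lambda=\frac12+\frac12\sum_l2^{-l}\Phi(\rho_l'u_l').$$

The sup norms of $u$ and $u'$ are $O_{\mathbb P}(\sqrt{\log k})$. Enlarge $k_l$ so that both are at most $k^\eta$ with probability at least $1-2^{-l}$. On that event, Bernstein's inequality for trigonometric polynomials and the chain rule bound the derivatives of $\Phi(\rho u)-\frac12$ of order $q\ge0$ by $C_qk^{q-s}$. By interpolation, its $C^s$ norm is bounded independently of $l$. The same argument applies to $\Phi(\rho'u')$ in $C^\beta$. By Borel–Cantelli, $m\in C^s$ and $\lambda\in C^\beta$ almost surely. The propensity score and covariate density are then in $C^\beta$.

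**Step 3 (The hidden variable).** Fix $r$ and $t\in E_r$, and let $l\to\infty$ through levels with $r(l)=r$. Choose $z_0\in H$ within distance $1/(4k+2)$ of $t$. Let $\sigma_l=\varsigma_{z_0}$. Let $\Gamma_l$ consist of all other levels together with $(\varsigma_z)_{z\ne z_0}$.

Since $\delta^2|H|=O(k^{-2\eta})$, Hoeffding's inequality and a union bound show that
$$\max_{|j|\le k}\Big|\delta\sum_{z\ne z_0}\varsigma_z\chi_j(z)\Big|\le\frac12$$
with probability at least $1-4Ke^{-ck^{2\eta}}\to1$. This event depends only on $\Gamma_l$. On it, no value of $\sigma_l$ causes a reset, because $\delta\le1/2$. We work on this event from now on.

**Step 4 (Condition i).** The data can be generated by rejection sampling. Propose a uniform $X_i$ and a fair coin $A_i$. If $A_i=1$, accept and draw $Y_i$ from $\mathrm{Bernoulli}(m(X_i+t))$. If $A_i=0$, accept with probability $\lambda(X_i)$. With probability tending to one, the first $3n$ proposals contain $n$ acceptances.

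With independent standard normal variables $N_i$, put
$$W_i=\begin{cases}\rho\,u(X_i+t)+N_i,&A_i=1,\\ \rho'u'(X_i)+N_i,&A_i=0.\end{cases}$$
In the Bernoulli probability used for proposal $i$, replace the level-$l$ value of $\Phi$ by $\mathbf 1\{W_i>0\}$. This does not change the law of the data. So, up to an event of vanishing probability, the data are a randomized function of $\Gamma_l$, the $3n$ proposals and $W$. That function does not involve $\sigma_l$.

Given $\Gamma_l$, $\sigma_l$ and the proposals, $W$ is centred Gaussian with covariance $\Sigma\succeq I$. Let $\Sigma_0\succeq I$ be the covariance obtained when $\sigma_l$ is replaced by zero. By (11), the two matrices differ only at pairs with $A_i=1$ and $A_{i'}=0$ and their transposes. There they differ by at most $\rho\rho'\delta\,|\Delta(X_i+t-X_{i'}-z_0)|$. Averaging over the proposals and using (10),
$$\mathbb E\|\Sigma-\Sigma_0\|_F^2\le9n^2(\rho\rho'\delta)^2/K\le9k^{-\eta}.$$
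The symmetrized Kullback–Leibler divergence between the two Gaussian laws is
$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}(\Sigma-\Sigma_0)\big]\le\tfrac12\|\Sigma-\Sigma_0\|_F^2 .$$
Pinsker's inequality now gives (i). The comparison law generates the data with $\sigma_l$ replaced by zero.

**Step 5 (Condition ii).** Condition on $(\Gamma_l,\sigma_l)$. The numerator and denominator in (9) are $CK^{-1/2}$-Lipschitz functions of $(\zeta,\zeta')$. By the Gaussian Poincaré inequality, both have variance $O(1/K)$. Let $\theta_l'$ be the ratio of their conditional means. Since $Z\ge3/2$ and $n\le K$, we obtain $\theta_t=\theta_l'+O_{\mathbb P}(n^{-1/2})$.

The marginal laws of $u$ and $u'$ do not depend on $\sigma_l$. So $\sigma_l$ enters these conditional means only through the product of the two level-$l$ terms in the numerator. By the Gaussian orthant formula, that product contributes
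$$2^{-2l-1}\bigg[\frac14+\frac1{2\pi}\arcsin\frac{\rho\rho'\,\Psi(t)}{\sqrt{(1+\rho^2)(1+\rho'^2)}}\bigg].$$
We have $\partial\Psi(t)/\partial\sigma_l=\delta\Delta(t-z_0)\ge(2/\pi)^d\delta$. Hence $\partial\theta_l'/\partial\sigma_l\ge c\,4^{-l}\rho\rho'\delta$. Since $\sigma_l$ is uniform, (10) and $k^\eta\ge2^{9l}$ give
$$\sup_y\mathbb P\big(\sqrt n\,|\theta_l'-y|\le M\mid\Gamma_l\big)\le CM4^lk^{-\eta/4}\le CM2^{-l/4}\to0 .$$

**Step 6 (Conclusion).** By Lemma 2, for each $t\in E_r$ the estimator fails at $t$ almost surely. By Fubini, for almost every $(\lambda,m)$ the failure set has full $\mu_r$-measure for every $r$. Its dimension is therefore at least $\sup_rD_r=D$. ∎

## Appendix B. Computation and Limitations

**A finite convex program.** Algorithm 1 uses all frequencies in order to reach the sharp logarithmic condition. For positive smoothness, a smaller program suffices. Fix $L\ge1$, restrict both sums in $F_k$ to $|j|\le N^L$, and drop the memory by setting $T\equiv0$. For fixed $d$ and $L$, the objective then has polynomially many terms.

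The comparison in Proposition 1 becomes $f_k+\lambda_k+\psi_k\le f_*+CN^{-\kappa}$. Included frequencies therefore satisfy
$$\mathbb E|b_j|^2\le C\min\{\log(N/w_j),\,N^{-\kappa}/w_j\},$$
while excluded frequencies satisfy $|b_j|^2\le4N/\varepsilon^2$. Summing over levels gives $S_a(\chi_j)\le C_L\langle j\rangle^{1/L}$, and $d_k\to0$ follows as before. Thus almost every $t$ is good for this variant whenever $m_0,m_1\in H^{1/(2L)}$.

**Limitations.** The exceptional set depends on the unknown mechanisms. For $s<d/2$, the results do not certify any particular translation, and Theorem 2 shows that exceptions cannot be avoided. A treatment policy that tracks the fine structure of the outcome surface may well be exceptional. The constants depend on $d$ and $\varepsilon$, were chosen for the proofs, and have not been evaluated numerically. Corollary 2 is an average over translations rather than a statement at almost every one. Finally, for designs of smoothness $\beta>0$ with $s+\beta<d/2$, our bounds place the optimal exceptional dimension between $d-2(s+\beta)$ and $d-2s$ and do not determine it.
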